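# Earliest Arrival without Foresight in Two-Terminal Networks: Parallel Arcs Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete time flows from one source to one sink when the network is known but divisible supply appears at the source without notice. We prove that every such network can be operated online at least as well as the system of parallel arcs with the same earliest arrival pattern. We then give an online algorithm that needs polynomial time per step. At every time it has delivered at least as much as an offline earliest arrival flow whose capacities are divided by $\alpha$ and whose transit times are multiplied by $\beta$ and rounded up. This holds for all $\alpha,\beta\ge1$ with $1/\alpha+1/\beta\le 1$. For any other pair $\alpha,\beta\ge 1$, no online algorithm has this guarantee, even on two parallel arcs.

**Keywords:** dynamic network flows, earliest arrival flows, online algorithms, resource augmentation, series-parallel graphs

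## 1 Introduction

Dynamic network flows describe movements that take time, such as the egress of a crowd. The classical models assume that the planner knows when the flow is ready to leave. In an evacuation this is rarely so. People turn up at unpredictable times, and some must be sent on their way before it is known how many will follow.

Ford and Fulkerson [7] solve the maximum dynamic flow problem by repeating a static flow over time. Gale [9] proves that one flow can be maximal for all deadlines at once. Such *earliest arrival flows* are computed by Minieka [15] and Wilkinson [20] from successive shortest augmenting paths, of which there may be exponentially many [21]. Hoppe and Tardos [11] give an approximation scheme, Baumann and Skutella [3] treat several sources, and Frascaria and Olver [8] extend the method to scheduling costs. All these algorithms work offline.

Our starting point is a theorem of Ruzika, Sperber, and Steiner [17]. On a series-parallel graph, repeating the greedy paths of Bein et al. [4] gives an earliest arrival flow. These paths fit into the network together and can be switched on and off independently, like parallel arcs. Hence any online strategy for parallel arcs carries over to series-parallel graphs. In other graphs an augmenting path may cancel flow that leaves the source *later*, and online this flow may never come. We ask whether this makes general networks worse, and how close to earliest arrival an online algorithm can get.

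The closest work known to us concerns Nash flows over time, in which each unit takes the route that is quickest for itself. Koch and Skutella [13] show that the amount they deliver by a given time can be suboptimal by an unbounded factor. For a known supply and a known constant inflow rate, Bhaskar et al. [5] reduce capacities so that the Nash flow finishes within a factor $e/(e-1)$ of the optimal time. Competitive routing has been studied in other models, for instance with load-dependent prices [10] or on grids with bounded buffers [6]. We know of no earlier online guarantee that holds for all deadlines, all two-terminal networks, and arbitrary release times.

**Our Contribution** For a single source, a single sink, and divisible flow we prove the following.

- Every online strategy for parallel arcs carries over, without loss at any time, to every network with the same earliest arrival pattern (Theorem 1). No flow waits at intermediate nodes. One consequence is a 2-competitive algorithm for total evacuation time (Theorem 2). Both take pseudo-polynomial time per step.
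- One online algorithm, polynomial per step, matches at all times the offline optimum in the network with capacities $u_a/\alpha$ and transit times $\lceil\beta\tau_a\rceil$, for all $\alpha,\beta\ge1$ with $1/\alpha+1/\beta\le1$ (Theorems 3 and 4).
- This range of $(\alpha,\beta)$ is best possible (Theorem 5).

Comparison with a weakened optimum is the resource augmentation of Kalyanasundaram and Pruhs [12]. That parallel arcs are the worst case is reminiscent of Roughgarden's theorem for static selfish routing [16].

**Road Map** Section 2 fixes the model. Section 3 reduces general networks to parallel arcs, and Section 4 presents the algorithm and the matching lower bound. Section 5 lists what remains open.

## 2 Preliminaries and Notation

A network $G=(N,A)$ has a source $s$, a sink $t$, capacities $u_a\in\mathbb N_0$, and transit times $\tau_a\in\mathbb N_0$. No arc enters $s$ or leaves $t$. A feasible static $s$-$t$-flow $y$ has value $|y|$ and cost $\tau(y)=\sum_a\tau_ay_a$. We assume that the largest value $v_{\max}$ is positive, and we write $r^+=\max\{r,0\}$.

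A *dynamic flow* $x$ specifies the amount $x_a(\theta)\in[0,u_a]$ entering arc $a$ at each time $\theta\in\mathbb N_0$, with $x_a(\theta)=0$ for $\theta<0$. This amount leaves the arc at time $\theta+\tau_a$. At each node other than $s$ and $t$, inflow equals outflow at all times. The amount that reaches $t$ at times $0,\dots,\theta$ is denoted by $\operatorname{arr}_x(\theta)$. The *time-expanded network* has a node $i(\theta)$ for each node $i$ and time $\theta$. For each arc $a=(i,j)$ it has arcs of capacity $u_a$ from $i(\theta)$ to $j(\theta+\tau_a)$.

At time $\theta$ an amount $b(\theta)\ge0$ is *released* at $s$, where it may wait. Let $S(\theta)=b(0)+\dots+b(\theta)$ and $S(-1)=0$. A flow *respects* $b$ if, for every $\theta$, at most $S(\theta)$ units leave $s$ up to time $\theta$. Let $\mathrm{OPT}_G(\theta)$ be the largest value of $\operatorname{arr}_x(\theta)$ among these flows. An *online algorithm* knows $G$, fixes all values $x_a(\theta)$ after seeing only $b(0),\dots,b(\theta)$, and produces a flow that respects $b$.

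For real $h$ define
$$\varphi(h)=\max\{h|y|-\tau(y) : y \text{ is a feasible static flow}\}.\tag{1}$$
We use three classical facts.

1. With unlimited supply, the most that can be sent from $s$ to $t$ within $n$ consecutive time steps is $\varphi(n)$. This also holds for real capacities, and if flow may wait at intermediate nodes [7]. We call $\varphi$ the *earliest arrival pattern* of $G$.
2. Let $v_\lambda\in\mathbb N_0$ be the amount that the successive shortest path algorithm [1] augments along paths of length $\lambda$, and let $L\le\sum_a\tau_a$ be the largest length used. Then
$$\varphi(h)=\sum_{\lambda=0}^{L}v_\lambda(h-\lambda)^+.\tag{2}$$
3. In a static network with bounded supplies and ordered sinks, one flow maximizes the amount entering the first $k$ sinks for every $k$ [15]. It is found by opening the sinks in order and augmenting, so it is integral for integral data.

By the third fact, applied to the time-expanded network with waiting at $s$, a single offline flow attains $\mathrm{OPT}_G(\theta)$ for all $\theta$ up to any given horizon. This is an earliest arrival flow for $b$.

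For an integer $\lambda$ put $V(\lambda)=\varphi(\lambda+1)-\varphi(\lambda)$. Thus $V(\lambda)=v_0+\dots+v_\lambda$ for $0\le\lambda\le L$, while $V(\lambda)=0$ for $\lambda<0$ and $V(\lambda)=v_{\max}$ for $\lambda\ge L$.

The *bundle* $G^{\parallel}$ consists of one arc from $s$ to $t$ with capacity $v_\lambda$ and transit time $\lambda$ for each $\lambda$ with $v_\lambda>0$. By (2) it has the same pattern as $G$. A flow in $G^\parallel$ that dispatches $z(\sigma)\in[0,v_{\max}]$ units at each time $\sigma$ delivers at most
$$C_z(\theta)=\sum_{\sigma=0}^{\theta}\min\{z(\sigma),V(\theta-\sigma)\}\tag{3}$$
units by time $\theta$. Equality holds if faster arcs are filled first.

If $G$ is series-parallel, the greedy paths of [17] realize the arcs of $G^\parallel$ inside $G$. In general there are no such paths. Take unit capacity arcs $(s,i),(i,j),(j,t)$ with transit time $0$ and $(s,j),(i,t)$ with transit time $M\ge1$. The bundle has transit times $0$ and $2M$, although no path in $G$ has length $2M$. The second augmenting path cancels, on $(i,j)$, a unit that leaves $s$ only $M$ steps later.

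The next bound has the form of the min-plus convolutions used in network calculus [14].

**Lemma 1.** *For all $b$ and $\theta$,*
$$\mathrm{OPT}_G(\theta)\le\min_{0\le\sigma\le\theta+1}\{S(\sigma-1)+\varphi(\theta+1-\sigma)\}=\mathrm{OPT}_{G^\parallel}(\theta).$$

*Proof.* Decompose a flow into paths in the time-expanded network. The paths leaving $s$ before time $\sigma$ carry at most $S(\sigma-1)$. The others bring at most $\varphi(\theta+1-\sigma)$ to $t$ by time $\theta$. This bounds both optima.

In $G^\parallel$, dispatch at each time $\xi\le\theta$ as much as is available, up to $V(\theta-\xi)$. All of it arrives by time $\theta$. Let $\sigma-1\in\{-1,\dots,\theta\}$ be the last step that ends with an empty source. The amount delivered is
$$S(\sigma-1)+\sum_{\xi=\sigma}^\theta V(\theta-\xi)=S(\sigma-1)+\varphi(\theta+1-\sigma).\qquad\square$$

The inequality remains valid for real capacities and for flows that wait at intermediate nodes. Our guarantees therefore also hold against an optimum that is allowed to wait there.

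## 3 Reduction to parallel arcs

In this section we show that $G$ can imitate its bundle online. The method is to plan at each step as though unlimited supply would be available from the next step on, and to carry out only the first step of the plan.

**Theorem 1.** *For every network $G$ there is a procedure that receives numbers $z(0),z(1),\ldots\in[0,v_{\max}]$ one at a time and fixes all values $x_a(\sigma)$ on receiving $z(\sigma)$. The result is a dynamic flow that dispatches exactly $z(\sigma)$ units at time $\sigma$ and satisfies $\operatorname{arr}_x(\theta)\ge C_z(\theta)$ for all $\theta$. It is integral if $z$ is.*

*Proof.* For a vector $m$ of nonnegative supplies on the nodes of the time-expanded network, let $F(m,\theta)$ be the largest part of these supplies that can be shipped to $t(0),\dots,t(\theta)$. Supply located at one of these sinks counts as shipped. Truncate the network at a sufficiently late time and call its node set $W$. The max-flow min-cut theorem gives
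$$F(m,\theta)=\min_X\{m(W\setminus X)+\operatorname{cap}(X)\},\tag{4}$$
where $X\subseteq W$ contains none of $t(0),\dots,t(\theta)$ and $\operatorname{cap}(X)$ is the capacity of the arcs leaving $X$.

We need a standard property of maximum flows, which goes back to Shapley [18].

> *Claim:* For supply vectors $m$ and $e\le e'$ and times $\theta\le\theta'$,
> $$F(m+e',\theta)-F(e',\theta)\le F(m+e,\theta')-F(e,\theta').$$
>
> *Proof of claim:* Let $X$ attain $F(m+e,\theta')$ and let $Y$ attain $F(e',\theta)$ in (4). Then $X\cup Y$ is admissible for $\theta$ and $X\cap Y$ for $\theta'$. Checking each node gives
> $$(m+e')(W\setminus(X\cup Y))+e(W\setminus(X\cap Y))\le(m+e)(W\setminus X)+e'(W\setminus Y).$$
> Adding the submodular inequality for $\operatorname{cap}$ proves the claim.

Let $e_\sigma$ place supply $\sum_a u_a$ on each node $s(\xi)$ with $\xi\ge\sigma$. Then $F(e_\sigma,\theta)=\varphi(\theta+1-\sigma)$.

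Suppose that $x$ has been fixed as required for all times before $\sigma$. We record the flow under way and the flow already delivered in a supply vector $m_\sigma$. If $\xi\ge\sigma$ or $j=t$, its entry at $j(\xi)$ is the amount reaching $j$ at time $\xi$ on arcs entered before time $\sigma$. All other entries are zero. By flow conservation, the entries sum to $Z_\sigma=\sum_{\xi<\sigma}z(\xi)$.

Put $C^\sigma(\theta)=\sum_{\xi<\sigma}\min\{z(\xi),V(\theta-\xi)\}$. We maintain the invariant
$$F(m_\sigma+e_\sigma,\theta)\ge C^\sigma(\theta)+\varphi(\theta+1-\sigma)\qquad\text{for all }\theta\ge0.\tag{5}$$
It holds for $\sigma=0$. For $\sigma=\theta+1$ it reads $\operatorname{arr}_x(\theta)\ge C_z(\theta)$, as desired.

On receiving $z(\sigma)$, let $g$ be the vector $m_\sigma+e_{\sigma+1}$ with additional supply $z(\sigma)$ at $s(\sigma)$. We first show that
$$F(g,\theta)\ge C^{\sigma+1}(\theta)+\varphi(\theta-\sigma)\qquad\text{for all }\theta\ge0.\tag{6}$$
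Let $X$ attain $F(g,\theta)$. If $s(\sigma)\in X$, the value of $X$ does not depend on the supply at $s(\sigma)$. Then (5) gives
$$F(g,\theta)\ge F(m_\sigma+e_\sigma,\theta)\ge C^\sigma(\theta)+V(\theta-\sigma)+\varphi(\theta-\sigma).$$
If $s(\sigma)\notin X$, then (5) and the claim, with $e=e_{\sigma+1}$, $e'=e_\sigma$, and $\theta'=\theta$, give
$$F(g,\theta)\ge z(\sigma)+F(m_\sigma+e_{\sigma+1},\theta)\ge z(\sigma)+C^\sigma(\theta)+\varphi(\theta-\sigma).$$
In both cases (6) follows.

Let $\Theta=\sigma+L$. By the third fact of Section 2, some flow $f$ attains $F(g,\theta)$ for all $\theta\le\Theta$. Since $C^{\sigma+1}(\Theta)=Z_{\sigma+1}$, it ships at least $Z_{\sigma+1}+\varphi(\Theta-\sigma)$ units. At most $\varphi(\Theta-\sigma)$ of them come from $e_{\sigma+1}$. Hence $f$ uses all of $m_\sigma$ and all of $z(\sigma)$.

Define $x_a(\sigma)$ as the value of $f$ on the copy of $a$ that starts at time $\sigma$. Then capacities and flow conservation hold at time $\sigma$, and exactly $z(\sigma)$ units leave $s$. Integrality is preserved.

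The part of $f$ on arcs starting after time $\sigma$ is a flow for the supplies $m_{\sigma+1}+e_{\sigma+1}$, and every sink receives the same amount as before. So (6) yields (5) for $\sigma+1$ and all $\theta\le\Theta$. For $\theta>\Theta$, the claim with $e=e'=e_{\sigma+1}$ gives
$$F(m_{\sigma+1}+e_{\sigma+1},\theta)-\varphi(\theta-\sigma)\ge F(m_{\sigma+1}+e_{\sigma+1},\Theta)-\varphi(\Theta-\sigma)\ge Z_{\sigma+1}=C^{\sigma+1}(\theta).$$
This completes the induction. $\square$

Each step consists of $L+1$ maximum flow computations on $L+1$ time layers, so it takes pseudo-polynomial time.

**Corollary 1.** *We have $\mathrm{OPT}_G=\mathrm{OPT}_{G^\parallel}$. For every online algorithm on $G^\parallel$ there is an online algorithm on $G$ that has delivered at least as much, on every input and at every time.*

*Proof.* Apply Theorem 1 to the amounts dispatched by an optimal flow in $G^\parallel$, or by the given algorithm, and use Lemma 1. $\square$

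As an application, let $b$ have finite support and consider the *total evacuation time*
$$\sum_{\theta\ge0}\bigl(S(\theta)-\operatorname{arr}_x(\theta)\bigr).$$
It adds up, over all units, the time from release to arrival. On a bundle, minimizing it is a discrete form of speed scaling. The rule and the potential function in the next proof are adapted from Bansal et al. [2]. The new part is their transfer to arbitrary networks.

**Theorem 2.** *For every network there is an online algorithm whose total evacuation time is at most twice the offline minimum, for every $b$ with finite support.*

*Proof.* Let $c(z)=\sum_{k\ge0}(z-V(k))^+$ for $z\in[0,v_{\max}]$. This function is convex, and it is strictly increasing where it is positive. If $B(\theta)$ denotes the amount left at $s$ after step $\theta$, then (3) gives
$$\sum_\theta\bigl(S(\theta)-C_z(\theta)\bigr)=\sum_\theta\bigl(B(\theta)+c(z(\theta))\bigr).\tag{7}$$
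Let $z^*$ and $B^*$ belong to an earliest arrival flow for $b$ in $G^\parallel$ that delivers all supply. By Corollary 1, their value in (7) is the offline minimum in $G$. By Theorem 1, it suffices to choose $z$ online with at most twice this value.

Let $z(\theta)$ be the largest $z\in[0,v_{\max}]$ with $z+c(z)\le B(\theta-1)+b(\theta)$, where $B(-1)=0$. Then $c(z(\theta))\le B(\theta)$, with equality if $z(\theta)<v_{\max}$.

Put $D(\theta)=B(\theta)-B^*(\theta)$. If $z(\theta)<v_{\max}$, then $D(\theta)\le c(z(\theta))$. Otherwise $D(\theta)\le D(\theta-1)$. So $D(\theta)\le c(v_{\max})$ at all times.

For $0<d\le c(v_{\max})$, let $p(d)$ be the left derivative of $c$ at the point where $c$ equals $d$. For $d\le0$ let $p(d)=0$. Then $\Phi(d)=2\int_0^dp$ is convex and nonnegative. Omitting the argument $\theta$, convexity gives
$$\Delta\Phi:=\Phi(D(\theta))-\Phi(D(\theta-1))\le2p(D)(z^*-z).$$
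If $D\le0$, then $B+c(z)+\Delta\Phi\le2B\le2B^*$. If $D>0$, define $\hat z$ by $c(\hat z)=D$. We have $\hat z\le z$, since $z=v_{\max}$ or $c(z)=B\ge D$. Therefore
$$p(D)(z^*-z)\le p(D)(z^*-\hat z)\le c(z^*)-D.$$
In both cases $B+c(z)+\Delta\Phi\le2(B^*+c(z^*))$. Summing over $\theta$ proves the theorem. $\square$

## 4 Online approximation of earliest arrival flows

We now turn to guarantees that hold at every time. Our algorithm computes at each step the real-valued horizon $\ell$ needed to clear the waiting supply through the bundle, and dispatches what a flow with this horizon would dispatch first.

For this rule the time-expanded network can be avoided. We superpose differences of static flows, as the offline algorithms in [8, 11, 15, 20] do, but switch them on and off in response to the releases. The next lemma provides these static flows one at a time, without enumerating augmenting paths. Its proof is a standard lattice argument [19].

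**Lemma 2.** *There are feasible static flows $y^{-1}=0,y^0,\dots,y^L$ and vectors $\pi^0,\dots,\pi^L\in\mathbb N_0^N$ such that:*

*(a) $|y^\lambda|=V(\lambda)$, $\pi^\lambda_s=0$, and $\pi_t^\lambda=\lambda$.*

*(b) If $a=(i,j)$ and $y_a^\lambda\ne y_a^{\lambda-1}$, then $\pi_j^\lambda=\pi_i^\lambda+\tau_a$.*

*(c) $\pi_i^{\lambda+1}-\pi_i^\lambda\in\{0,1\}$ for all $i\in N$ and $0\le\lambda<L$.*

*For any given $\lambda$, both $y^\lambda$ and $\pi^\lambda$ can be computed in polynomial time.*

*Proof.* Let $y^\lambda$ be the maximizer of (1) for $h=\lambda+\frac12$ returned by a fixed polynomial minimum cost flow algorithm. Since $\varphi$ is affine on $[\lambda,\lambda+1]$, this flow is optimal on the whole interval and has value $V(\lambda)$. In particular, both $y^{\lambda-1}$ and $y^\lambda$ are optimal for $h=\lambda$.

By linear programming duality, $\varphi(\lambda)$ is the minimum of
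$$E(\pi)=\sum_{a=(i,j)}u_a(\pi_j-\pi_i-\tau_a)^+$$
subject to $\pi_s=0$ and $\pi_t=\lambda$. Raising negative entries to zero does not increase $E$, so we may also require $\pi\ge0$. Call such vectors *$\lambda$-admissible*.

By complementary slackness with $y^\lambda$, the admissible minimizers are the solutions of a system of difference constraints with integer data. Let $\pi^\lambda$ be its componentwise least solution. It is integral and is found by a shortest path computation. If $\pi_j^\lambda-\pi_i^\lambda\neq\tau_a$, complementary slackness fixes the value on $a$ of every optimal flow for $h=\lambda$. This proves (a) and (b).

Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. Each term of $E$ is a convex function of a difference of two entries. Hence
$$E(\pi\wedge\pi')+E(\pi\vee\pi')\le E(\pi)+E(\pi'),$$
and adding a constant to all entries leaves $E$ unchanged.

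Take $\pi=\pi^\lambda$ and $\pi'=\pi^{\lambda+1}$. The vector $\pi\wedge\pi'$ is $\lambda$-admissible and $\pi\vee\pi'$ is $(\lambda+1)$-admissible. So both are minimizers, and $\pi\le\pi'$ by the minimality of $\pi$. Likewise $(\pi+1)\wedge\pi'$ is $(\lambda+1)$-admissible and $((\pi+1)\vee\pi')-1$ is $\lambda$-admissible. Again both are minimizers, and so $\pi'\le\pi+1$. $\square$

---

**Algorithm 1** Online Dispatch by Clearing Time

**Input:** A network $G$ and releases $b(0),b(1),\dots$, revealed one at a time.
**Output:** A dynamic flow $x$ that respects $b$.

1. $B(-1):=0$, and $r_\lambda(\sigma):=0$ for all $\lambda$ and all $\sigma<0$
2. **for** $\theta=0,1,2,\dots$ **do**
3. $\quad\ell(\theta):=\max\{h\in\mathbb R:\varphi(h)\le B(\theta-1)+b(\theta)\}$ // clearing time
4. $\quad r_\lambda(\theta):=\min\{1,(\ell(\theta)-\lambda)^+\}$ // evaluated only when needed
5. $\quad x_a(\theta):=\sum_{\lambda=0}^{L}r_\lambda(\theta-\pi_i^\lambda)\,(y_a^\lambda-y_a^{\lambda-1})$ for all $a=(i,j)\in A$
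6. $\quad B(\theta):=\varphi(\ell(\theta)-1)$ // supply left at the source
7. **end for**

---

Put
$$z(\theta)=\varphi(\ell(\theta))-\varphi(\ell(\theta)-1)=\sum_{\lambda=0}^L v_\lambda r_\lambda(\theta).$$
Then $B(\theta)=B(\theta-1)+b(\theta)-z(\theta)\ge0$. Lines 3 and 6 also imply
$$\ell(\theta+1)\ge\ell(\theta)-1.\tag{8}$$

**Theorem 3.** *Algorithm 1 is an online algorithm. Its flow dispatches $z(\theta)$ units at time $\theta$ and satisfies $\operatorname{arr}_x=C_z$. For rational $b$, step $\theta$ can be performed in time polynomial in the encoding length of $G$ and $b(0),\dots,b(\theta)$.*

*Proof.* Since $\pi^\lambda\ge0$, Line 5 uses no later releases, and its formula gives zero at negative times.

Fix $i$ and $\theta$. Put $w_\lambda=r_\lambda(\theta-\pi_i^\lambda)$ for $\lambda\le L$, and $w_{L+1}=0$. For every integer $\sigma$ we have $r_{\lambda+1}(\sigma)\le r_\lambda(\sigma)$, and (8) gives $r_{\lambda+1}(\sigma-1)\le r_\lambda(\sigma)$. With Lemma 2(c) we obtain $1\ge w_0\ge\dots\ge w_{L+1}=0$. So each arc $a$ leaving $i$ satisfies
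$$x_a(\theta)=\sum_{\lambda=0}^L(w_\lambda-w_{\lambda+1})\,y^\lambda_a\in[0,u_a].\tag{9}$$

By Lemma 2(b), each arc $a$ entering $i$ satisfies
$$x_a(\theta-\tau_a)=\sum_{\lambda=0}^Lw_\lambda\,(y_a^\lambda-y_a^{\lambda-1}).$$
Thus at time $\theta$ all arcs at $i$ follow the same combination $\sum_\lambda w_\lambda(y^\lambda-y^{\lambda-1})$ of static flows, and flow is conserved at each $i\ne s,t$.

By Lemma 2(a), the outflow of $s$ at time $\theta$ is $z(\theta)$, so $x$ respects $b$. The inflow of $t$ is $\sum_\lambda v_\lambda r_\lambda(\theta-\lambda)$. This is the inflow in the bundle when faster arcs are filled first. Hence $\operatorname{arr}_x=C_z$.

To compute $\ell(\theta)$, find its integer part by binary search using (1) and then interpolate. Each step divides only once, by an integer not exceeding $v_{\max}$, so all numbers have polynomial length. Each $w_\lambda$ equals $0$, $1$, or the fractional part of one of $\ell(0),\dots,\ell(\theta)$. Therefore (9) has at most $\theta+2$ nonzero terms. Since $w$ is monotone, binary search finds them, with one computation of $\pi^\lambda$ per probe. $\square$

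On a series-parallel graph, Line 5 can be replaced by using each greedy path of length $\lambda$ at the fraction $r_\lambda(\theta)$ of its static value. The arrivals are the same.

For $\alpha,\beta\ge1$, let $G(\alpha,\beta)$ be the network with capacities $u_a/\alpha$ and transit times $\lceil\beta\tau_a\rceil$. Algorithm 1 does not depend on these parameters, so one flow meets all of the following guarantees.

**Theorem 4.** *Let $\alpha,\beta\ge 1$ and $1/\alpha+1/\beta\le1$. For every network $G$ and all releases $b$, the flow of Algorithm 1 satisfies*
$$\operatorname{arr}_x(\theta)\ge\mathrm{OPT}_{G(\alpha,\beta)}(\theta)\qquad\text{for all }\theta.$$

*Proof.* Fix $\theta$. Call a time $\sigma\in\{0,\dots,\theta\}$ *busy* if $\ell(\sigma)-1\ge(\theta-\sigma)/\beta$. Let $\sigma_0\in\{0,\dots,\theta+1\}$ be least such that all of $\sigma_0,\dots,\theta$ are busy, and put $n=\theta+1-\sigma_0$. We estimate the terms of (3) before and from $\sigma_0$ separately.

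If $\sigma_0>0$, then $\ell(\sigma_0-1)-1<n/\beta$, and so $B(\sigma_0-1)\le\varphi(n/\beta)$. By (8), every $\sigma<\sigma_0$ satisfies
$$\sigma+\ell(\sigma)\le\sigma_0-1+\ell(\sigma_0-1)<\sigma_0+n/\beta\le\theta+1.$$
The convexity of $\varphi$ now gives $z(\sigma)\le V(\theta-\sigma)$. Hence the times before $\sigma_0$ contribute
$$S(\sigma_0-1)-B(\sigma_0-1)\ge S(\sigma_0-1)-\varphi(n/\beta).$$
This bound also holds for $\sigma_0=0$.

Next let $\sigma$ be busy and $k=\theta-\sigma$. Both $z(\sigma)$ and $V(k)$ are increments of $\varphi$ over unit intervals that start at or after $k/\beta$. By convexity,
$$\min\{z(\sigma),V(k)\}\ge\varphi\Bigl(\frac k\beta+1\Bigr)-\varphi\Bigl(\frac k\beta\Bigr)\ge\beta\Bigl(\varphi\Bigl(\frac{k+1}\beta\Bigr)-\varphi\Bigl(\frac k\beta\Bigr)\Bigr).$$
The right-hand sides for $k=0,\dots,n-1$ sum to $\beta\varphi(n/\beta)$. Altogether,
$$\operatorname{arr}_x(\theta)\ge S(\sigma_0-1)+(\beta-1)\,\varphi(n/\beta).\tag{10}$$

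By (1), the pattern $\tilde\varphi$ of $G(\alpha,\beta)$ satisfies
$$\tilde\varphi(n)\le\frac1\alpha\max_y\{n|y|-\beta\tau(y)\}=\frac\beta\alpha\,\varphi(n/\beta)\le(\beta-1)\,\varphi(n/\beta),$$
where $y$ ranges over the feasible static flows of $G$. The theorem follows from (10) and the inequality of Lemma 1 for $G(\alpha,\beta)$. $\square$

The same flow can be compared with the optimum in the original network.

**Corollary 2.** *For all $\theta$, the flow of Algorithm 1 satisfies $\operatorname{arr}_x(2\theta+1)\ge\mathrm{OPT}_G(\theta)$ and $\operatorname{arr}_x(\theta)\ge\frac12\mathrm{OPT}_G(\theta)$.*

*Proof.* Inequality (10) with $\beta=2$ gives $\operatorname{arr}_x(2\theta+1)\ge S(\sigma_0-1)+\varphi(\theta+1-\sigma_0/2)$ for some $\sigma_0\ge0$. If $\sigma_0\le\theta+1$, Lemma 1 applies. Otherwise the right-hand side is at least $S(\theta)$.

For the second assertion, let $\sigma_1$ be the first time $\sigma\le\theta$ with $\sigma+\ell(\sigma)>\theta+1$, or $\sigma_1=\theta+1$ if there is none. Then $z(\sigma)\le V(\theta-\sigma)$ before $\sigma_1$, and by (8) the reverse inequality holds from $\sigma_1$ on. Thus
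$$\operatorname{arr}_x(\theta)=S(\sigma_1-1)-B(\sigma_1-1)+\varphi(\theta+1-\sigma_1).$$
We have $B(\sigma_1-1)\le S(\sigma_1-1)$, and the choice of $\sigma_1$ gives $B(\sigma_1-1)\le\varphi(\theta+1-\sigma_1)$. So $\operatorname{arr}_x(\theta)$ is at least half of $S(\sigma_1-1)+\varphi(\theta+1-\sigma_1)$, and Lemma 1 applies again. $\square$

No online algorithm can replace $\frac12$ by a constant above $\frac23$. Take an arc with capacity $1$ and transit time $0$, parallel to an arc with capacity $M$ and transit time $M$. Release $M$ units at time $0$, and suppose that $q$ of them enter the long arc at once. If nothing follows, at most $M-q$ of a possible $M$ units arrive by time $M-1$. If $M$ more are released at time $1$, at most $M+1+q$ of a possible $2M$ arrive by time $M$. A guaranteed fraction $\gamma$ therefore satisfies $3\gamma M\le2M+1$.

Finally we show that the condition in Theorem 4 cannot be relaxed.

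**Theorem 5.** *Let $\alpha,\beta\ge1$ and $1/\alpha+1/\beta>1$. There is a network $G$ of two parallel arcs on which no online algorithm achieves $\operatorname{arr}_x(\theta)\ge\mathrm{OPT}_{G(\alpha,\beta)}(\theta)$ for all $b$ and $\theta$.*

*Proof.* Choose $\rho>1$ with $\rho\alpha(1-1/\beta)<1$. For a sufficiently large integer $M\ge2$ and $K=\lceil\beta M\rceil$ we then have
$$\rho\alpha(K-M+1)\le K.\tag{11}$$
Let $G$ have a short arc with capacity $1$ and transit time $0$, and a long arc with capacity $\lceil\rho\alpha\rceil$ and transit time $M$. For $n\ge1$, let $b^n$ release $\rho$ units at each of the times $0,\dots,n-1$ and nothing later. Put $\theta_n=n+M-2$.

> *Claim:* In $G(\alpha,\beta)$, all $\rho n$ units of $b^n$ can reach $t$ by time $\theta_n$.
>
> *Proof of claim:* Let $k=\min\{n,K-M+1\}$. Send the first $n-k$ releases along the long arc immediately. If there are any, the last arrives at time $n-k-1+K=\theta_n$. Send the remaining $\rho k$ units along the short arc at rate $1/\alpha$, starting at time $n-k$. This respects $b^n$ because $\rho>1/\alpha$. There are $k+M-1$ steps up to time $\theta_n$. They suffice, since (11) gives
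> $$\frac{k}{k+M-1}\le\frac{K-M+1}{K}\le\frac1{\rho\alpha}.$$

Suppose an online algorithm has the stated guarantee. On input $b^n$ it must deliver everything by time $\theta_n$, so it does not use the long arc at time $n-1$ or later. For $n'\le n$, the inputs $b^{n'}$ and $b^n$ agree up to time $n'-1$. Hence on input $b^n$ it does not use the long arc at time $n'-1$ either.

The algorithm therefore uses only the short arc and delivers at most $n+M-1$ units by time $\theta_n$. For large $n$ this is less than $\rho n$, a contradiction. $\square$

The expected flow of a randomized online algorithm defines a deterministic one. So Theorem 5 also excludes guarantees in expectation.

## 5 Conclusion

Series-parallel graphs can imitate parallel arcs because their earliest arrival flows need no cancellation. We showed that cancellation is no obstacle: every network with one source and one sink can imitate its bundle online. For divisible flow, an online algorithm can match the offline optimum of $G(\alpha,\beta)$ at all times and on all such networks exactly when $1/\alpha+1/\beta\le1$. In particular, neither extra capacity alone nor shorter transit times alone suffice, whatever the constant factor.

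Without augmentation, we have only shown that the best fraction deliverable at all times lies between $\frac12$ and $\frac23$. We do not know whether the factor in Theorem 2 is optimal, or whether Theorem 1 can be implemented in polynomial time per step. Releases at several nodes are not covered by our results.
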